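# Bayes-optimal recovery in noisy semi-supervised learning on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many classification tasks, the edges of a known graph carry noisy comparisons of binary labels, and a noisy oracle reports some of the labels. The smallest achievable error, and whether it can be reached efficiently, have been determined only for special families of graphs. We answer both questions on every graph, at every noise level, for every node of large degree. When each edge is weakly informative, the answer holds for all nodes. Up to an arbitrarily small additive term, the Bayes error is given by a deterministic mean-field equation and is attained by a linear-time algorithm. No expansion, girth, regularity or randomness of the graph is needed, and the oracle may have any fixed positive strength.

## 1 Introduction

Graph-based semi-supervised learning draws on two sources of information: relations between pairs of nodes, and labels supplied for individual nodes. When both are very noisy, a constant fraction of the nodes is misclassified by any method. One then wants to know how small this fraction can be, and whether an efficient algorithm reaches it.

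We study these questions on an arbitrary graph. Each node $i$ has a uniformly random label $Z_i\in\{-1,1\}$. Each edge $\{i,j\}$ reports $Z_iZ_j$, flipped with probability $p$. An oracle reports $Z_i$ with probability $\eta_1$, reports $-Z_i$ with probability $\eta_0<\eta_1$, and is otherwise silent. With $\eta_0+\eta_1=1$, this is the observation model for structured prediction of Globerson, Roughgarden, Sontag and Yildirim [13]. They raised both questions and answered them, up to constant factors, for grids at low noise. Chen, Suh and Goldsmith treated exact recovery on general graphs and left a general theory of partial recovery open [9, Section 1.2].

We first associate with the graph a mean-field equation, with one unknown per node, and show that it has a unique solution. We then give a linear-time algorithm, and prove that both its output and the true posterior follow this solution (Theorem 3.1). The algorithm therefore approximates the posterior marginals.

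In the model above, it follows that the algorithm is within $\varepsilon$ of the Bayes error at every node of degree at least $d_0$. Here $d_0$ depends only on $\varepsilon$ and on the oracle (Corollary 3.2). This settles both questions for diverging degrees, however slowly they grow. Nodes of bounded degree at moderate edge noise are not covered, and that case remains open.

Earlier results are of two kinds. The first kind applies to broad families of graphs but does not identify the Bayes error. It includes low-noise rates [12, 13], exact recovery under expansion [1, 7], error bounds for a spectral method [27], and lower bounds by information percolation [2, 23].

The second kind is sharp but relies on the structure of the graph. It covers:

- complete and Erdős–Rényi graphs [10, 19];
- dense noise profiles with finitely many blocks, and their limits [3, 6, 14, 22];
- locally tree-like graphs [21, 26];
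- amenable graphs [11].

The product of a $d$-clique with a large $d$-regular expander belongs to none of these families. To our knowledge, Theorem 3.1 is the first sharp result that is uniform over all graphs, and it holds node by node.

Several of our tools are known. The algorithm combines the self-avoiding cavity iteration of Chen and Tang [8] with color coding [4], which Hopkins and Steurer [18] used for block models. State evolution for sparse variance profiles is studied in [17]. The lower bound uses the cavity method [24] and Montanari's pinning argument [20], and uniqueness uses Thompson's metric [25]. The usual route to the Bayes error differentiates a global free energy, which gives only averages over many nodes. We show instead that the random local overlaps approximately solve the mean-field equation, and that this equation is stable uniformly over all graphs.

Section 2 sets up the model and the mean-field equation. Section 3 gives the algorithm, the main theorem and its consequences. The supporting proofs are in the appendices.

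Our oracle comes from the work of Avrachenkov and Dreveton [5] on block models. They relax binary labels to real variables of fixed norm, and analyze the result as a perturbation of a mean-field system that the oracle makes stable. They study almost exact recovery on block models, while we study optimal partial recovery on arbitrary graphs. Our mean-field system is nonlinear, and retaining only the second moment of a label gives the inequality from which stability follows (Lemma A.1).

## 2 Bayes estimator in a noisy semi-supervised setting

### 2.1 Problem formulation and notations

Let $Z$ be uniform on $\{-1,1\}^n$. Given $Z$, we observe independent variables $A_{ij}=A_{ji}$ for $i<j$, and $B_i$ for $i\in[n]$, with laws
$$A_{ij}\sim(1+Z_iZ_j\,a)\,R_{ij}(da),\qquad B_i\sim(1+Z_i\,b)\,R_i(db).\tag{2.1}$$
The $R_{ij}$ and $R_i$ are known centered probability measures on $[-1,1]$.

Every noisy observation of a sign reduces to this form. Indeed, its two possible laws can be written as $(1\pm\xi)R$, where $R$ is their average, and the value of $\xi$ is a sufficient statistic. An unobserved pair has $A_{ij}=0$. We put
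$$S_{ij}=\int a^2\,R_{ij}(da),\qquad S_{ii}=0,\qquad D_i=\sum_jS_{ij}.$$

**Assumption 2.1.** For some $\eta,\delta\in(0,1]$ and all $i\ne j$,
$$\text{(a)}\ \int b^2\,R_i(db)\ge\eta,\qquad\qquad\text{(b)}\ \int|a|^3\,R_{ij}(da)\le\delta S_{ij}.$$

Part (a) says that the oracle is informative. The oracle of the introduction satisfies it with $\eta=(\eta_1-\eta_0)^2/(\eta_1+\eta_0)$. Part (b), for small $\delta$, says that each pair is weakly informative. By Jensen's inequality it implies $S_{ij}\le\delta^2$. Nothing is assumed about the $D_i$.

Here are three examples.

- *Edge-flip model.* On each edge of a simple graph, $A_{ij}$ is $1-2p$ times the reported sign, with $p\le1/2$. Then $S_{ij}=(1-2p)^2$ on edges, and (b) holds for $\delta\ge1-2p$.
- *Inhomogeneous block model.* Nodes $i,j$ are joined with probability $w_{ij}(1+\delta Z_iZ_j)$, for arbitrary known $w_{ij}\le1/2$. Then $S_{ij}=\delta^2w_{ij}/(1-w_{ij})$. This includes degree-corrected and geometric block models.
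- *Gaussian model.* We observe $\sqrt{\lambda_{ij}}Z_iZ_j$ in standard Gaussian noise. Then (b) holds with $\delta=O(\max\sqrt{\lambda_{ij}})$.

The error of an estimator at node $i$ is $L_i(\widehat Z)=\mathbb P(\widehat Z_i\ne Z_i)$. It is minimized by the sign of the posterior mean $M_i=\mathbb E[Z_i\mid A,B]$, and the minimum is
$$L_i^*=\tfrac12\left(1-\mathbb E|M_i|\right).$$

*Notations.* The variable $W$ is an independent standard Gaussian, and $\operatorname{sign}(0)=1$. For $|b|\le1$ and $h\in\mathbb R$, let
$$T(b,h)=\frac{b+\tanh h}{1+b\tanh h}.$$
This function is $1$-Lipschitz in $h$, and $T(-b,-h)=-T(b,h)$. Every $o(1)$ below is uniform over $n$, the nodes involved, and the laws satisfying Assumption 2.1.

### 2.2 Mean-field equation for an arbitrary graph

Suppose that the graph is replaced by one Gaussian observation $xZ_i+\sqrt xW$ of the label $Z_i$. The posterior mean of $Z_i$ and its second moment become
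$$T_i(x)=T\big(B_i,\,xZ_i+\sqrt xW\big),\qquad\psi_i(x)=\mathbb E\,T_i(x)^2=\mathbb E\,Z_iT_i(x).$$
The mean-field equation is
$$q_i=\psi_i(x_i),\qquad x_i=\sum_jS_{ij}q_j,\qquad i\in[n].\tag{2.2}$$
Its iterates are defined by $x^0=0$, $q_i^r=\psi_i(x_i^r)$ and $x^{r+1}=Sq^r$.

**Theorem 2.2.** *Under Assumption 2.1(a), equation (2.2) has a unique solution $(\bar q,\bar x)$ with $\bar q\in[0,1]^n$. With $\kappa=1-\eta/13$, we have for all $i$ and $r$*
$$\eta\le q_i^r\le\bar q_i\le q_i^r+\kappa^r\log(1/\eta),\qquad x_i^r\le\bar x_i.$$

The proof is in Appendix A. The rate $\kappa$ does not depend on the graph. We define the mean-field error by
$$\bar L_i=\tfrac12\left(1-\mathbb E|T_i(\bar x_i)|\right).$$

## 3 Optimal recovery using colored message passing

### 3.1 Message passing along colorful paths

On a graph with short cycles, belief propagation reuses the same observations. We prevent this by coloring the nodes at random and passing messages only along paths whose colors are distinct.

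**Algorithm 3.1** (Semi-supervised learning with colored message passing).

*Input:* observations $A$ and $B$, integers $K>t\ge1$.

1. Draw independent uniform colors $c(i)\in[K]$.
2. For each $U\subset[K]$ with $|U|=t$, and each $i$ with $c(i)\notin U$, set $X_i^U=B_i$.
3. For each $U$ of size $t-1,\dots,0$ in this order, and each $i$ with $c(i)\notin U$, put $U'=U\cup\{c(i)\}$ and set
$$X_i^U=T\Big(B_i,\sum_{j:\,c(j)\notin U'}A_{ij}X_j^{U'}\Big).$$
4. Return $\widehat X_i=X_i^\emptyset$ and $\widehat Z_i=\operatorname{sign}(\widehat X_i)$.

The variable $X_i^U$ uses only observations among nodes with colors outside $U$. If $A$ has $m$ nonzero entries, the algorithm performs $O((K+1)^t(n+m))$ operations.

### 3.2 Probability of misclassification

**Theorem 3.1.** *For all $\eta,\varepsilon\in(0,1]$, there exist $\delta_0>0$, $K$ and $t$ with the following property. If Assumption 2.1 holds with $\delta\le\delta_0$, then at every node $i$ the output of Algorithm 3.1 satisfies*
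$$\mathbb E\big(\widehat X_i-M_i\big)^2\le\varepsilon,\qquad L_i(\widehat Z)\le L_i^*+\varepsilon.$$
*Moreover,*
$$|L_i^*-\bar L_i|\le\varepsilon,\qquad|\mathbb EM_i^2-\bar q_i|\le\varepsilon.$$

The parameters do not depend on $n$ or on the graph, so the running time is linear. They are large, and we have not optimized them. The theorem also applies when $\eta$ tends to zero sufficiently slowly with $\delta$, and hence with a sublinear number of labeled nodes.

*Proof.* There are three steps. We compare the algorithm with the mean-field iteration, bound the posterior by the mean-field solution, and combine the two. Fix $t\ge1$ such that $\gamma^2:=\kappa^t\log(1/\eta)\le\varepsilon^2/4$. Limits are taken as $K\to\infty$ and $K\delta^2\to0$.

(i) Apply Proposition B.2 to the functions $u$, $u^2$ and $|u|$. This gives
$$\mathbb EZ_i\widehat X_i=q_i^t+o(1),\qquad\mathbb E\widehat X_i^2=q_i^t+o(1),\qquad\mathbb E|\widehat X_i|=\mathbb E|T_i(x_i^t)|+o(1).$$

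(ii) Proposition C.3 gives $\mathbb EM_i^2\le\bar q_i+o(1)$.

(iii) The output depends only on the data and on independent colors, so $\mathbb EM_i\widehat X_i=\mathbb EZ_i\widehat X_i$. By (i), (ii) and Theorem 2.2,
$$0\le\mathbb E(\widehat X_i-M_i)^2=\mathbb EM_i^2-q_i^t+o(1)\le\gamma^2+o(1).$$
Together with (ii), this also shows that $|\mathbb EM_i^2-\bar q_i|\le\gamma^2+o(1)$. Next,
$$L_i(\widehat Z)-L_i^*=\mathbb E\big[|M_i|\,1(M_i\widehat Z_i<0)\big]\le\mathbb E|M_i-\widehat X_i|\le\gamma+o(1).$$

A Gaussian observation of strength $\bar x_i$ is equivalent to two independent ones of strengths $x_i^t$ and $\bar x_i-x_i^t$. Under this coupling, $T_i(x_i^t)$ is a conditional expectation of $T_i(\bar x_i)$. Hence
$$\mathbb E\big(T_i(\bar x_i)-T_i(x_i^t)\big)^2=\bar q_i-q_i^t\le\gamma^2.$$
With the last identity of (i), we obtain $\big|\mathbb E|M_i|-\mathbb E|T_i(\bar x_i)|\big|\le2\gamma+o(1)$, that is, $|L_i^*-\bar L_i|\le\gamma+o(1)$. We conclude by choosing $K$ large and then $\delta_0$ small. ∎

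**Corollary 3.2** (Optimal recovery at nodes of large degree). *For all $\eta,\varepsilon\in(0,1]$, there exist $d_0$ and a linear-time algorithm with the following property. Consider the edge-flip model on any simple graph, with any $p\in[0,1/2]$ and an oracle satisfying Assumption 2.1(a). Then every node $i$ of degree at least $d_0$ satisfies*
$$L_i(\widehat Z)\le L_i^*+\varepsilon,\qquad|L_i^*-\bar L_i|\le\varepsilon.$$

*Proof.* If $1-2p\le\delta_0$, use Theorem 3.1. Otherwise $D_i\ge\delta_0^2d_0$, and we output the sign of $\sum_jA_{ij}B_j$.

The terms $Z_iA_{ij}B_j=(Z_iZ_jA_{ij})(Z_jB_j)$ are independent over $j$. The mean and the second moment of each both equal $S_{ij}\int b^2dR_j$. Chebyshev's inequality gives $L_i^*\le L_i(\widehat Z)\le1/(\eta D_i)$. Lemma A.1 gives $\bar L_i\le1-\bar q_i\le e^{-\eta D_i/2}$. Both bounds are at most $\varepsilon$ when $d_0$ is large. ∎

**Corollary 3.3** (Regular graphs in the diverging degree regime). *Consider the edge-flip model on a $d$-regular graph, with the same fixed informative oracle at all nodes. Let $\lambda=d(1-2p)^2$, and let $q$ solve $q=\psi_1(\lambda q)$. As $d\to\infty$, uniformly over the graph, the node and $p$,*
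$$L_i^*=\tfrac12\left(1-\mathbb E|T_1(\lambda q)|\right)+o(1).$$

*Proof.* The iterates $q^r$ are constant vectors, so $\bar q$ is constant too. Apply Corollary 3.2. ∎

Hypercubes, high-dimensional tori, ring lattices and expanders thus have asymptotically the same Bayes error as the complete graph with the same $\lambda$.

Our last corollary needs no oracle. It extends the mutual information formula of [10] to arbitrary matrices $S$. Let $\varphi$ be the function $\psi_i$ for $B_i=0$, and let $\mathsf I(x)$ be the mutual information between $Z_1$ and $xZ_1+\sqrt xW$.

**Corollary 3.4** (Mutual information without an oracle). *Suppose that Assumption 2.1(b) holds. Let $q$ be the largest solution in $[0,1]^n$ of $q_i=\varphi((Sq)_i)$. As $\delta\to0$,*
$$\frac1nI(Z;A)=\frac1n\sum_i\mathsf I\big((Sq)_i\big)+\frac1{4n}\sum_{i,j}S_{ij}(1-q_i)(1-q_j)+o(1).$$

The proof is in Appendix D.

## A Mean-field solution

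We use the following identity from [16]. If $X$ is a bounded real random variable and $Y_x=\sqrt xX+W$, then $\mathbb E\operatorname{Var}(X\mid Y_x)$ is continuously differentiable in $x$, with derivative $-\mathbb E[\operatorname{Var}(X\mid Y_x)^2]$.

**Lemma A.1.** *Under Assumption 2.1(a), each $\psi=\psi_i$ is nondecreasing and $1$-Lipschitz. For all $x\ge0$ and $r\ge1$,*
$$\eta\le\psi(x)\le1,\qquad1-\psi(x)\le e^{-x/2},\qquad\psi(rx)\le r^\kappa\psi(x).$$

*Proof.* Let $w=1-\psi(x)$, the minimum mean-square error. The identity above, applied conditionally on $B_i$, gives
$$0\le\psi'(x)=\mathbb E\big(1-T_i(x)^2\big)^2\le w\le1.$$
Also $\psi(0)=\mathbb EB_i^2\ge\eta$.

Let $H=xZ_i+\sqrt xW$. Its density with respect to $\mathcal N(0,x)$ is $e^{-x/2}\cosh h$. Discarding $B_i$ can only increase the error, so
$$w\le\mathbb E(\cosh H)^{-2}\le\mathbb E(\cosh H)^{-1}=e^{-x/2}.$$

For the last claim it suffices to prove $x\psi'(x)\le\kappa\psi(x)$ and integrate. Put $v=1-\psi(0)\le1-\eta$. If $v=0$, then $\psi$ is constant. Otherwise, relax $Z_i-B_i$ to a real variable of which only the second moment $v$ is known. The corresponding linear estimator
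$$B_i+\frac v{1+xv}\,(H-xB_i)$$
has mean-square error $v/(1+xv)$. Hence $w\le v/(1+xv)$. Since $1/v\ge1+\eta$,
$$x\psi'(x)\le xw\le1-w/v\le\psi(x)-\eta w.$$

If $w\ge1/5$, the right side is at most $(1-\eta/5)\psi(x)$. If $w<1/5$, then $\psi(x)>4/5$ and
$$x\psi'(x)\le xe^{-x/2}\le2/e\le0.92\,\psi(x).$$
Both factors are at most $\kappa$. ∎

*Proof of Theorem 2.2.* The map $\Psi(q)_i=\psi_i((Sq)_i)$ is monotone and sends $[0,1]^n$ into $[\eta,1]^n$. If $q\le e^sq'$ with $s\ge0$, Lemma A.1 gives $\Psi(q)\le e^{\kappa s}\Psi(q')$. So $\Psi$ is a $\kappa$-contraction of $[\eta,1]^n$ for the complete metric $\max_i|\log(q_i/q_i')|$.

This metric has diameter $\log(1/\eta)$ and dominates $\max_i|q_i-q_i'|$. Existence, uniqueness and the rate follow. Finally, $q_i^0=\psi_i(0)\le\bar q_i$, and monotonicity gives $q^r\le\bar q$ and $x^r\le\bar x$. ∎

## B Concentration of the algorithm around the mean-field solution

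### B.1 Gaussian approximation

**Lemma B.1.** *Let $A_j$ be finitely many independent variables with laws $(1+y_ja)R_j(da)$, where $|y_j|\le1$. Suppose that $R_j$ is centered on $[-1,1]$, with second moment $S_j$ and third absolute moment at most $\delta S_j$. For $|m_j|\le1$, put*
$$H=\sum_jA_jm_j,\qquad D=\sum_jS_j,\qquad\mu=\sum_jS_jy_jm_j,\qquad\nu=\sum_jS_jm_j^2.$$
*Then $\mathbb EH=\mu$ and $\operatorname{Var}H\le2D$. For an absolute constant $C$ and every $1$-Lipschitz $f$,*
$$|\mathbb Ef(H)-\mathbb Ef(\mu+\sqrt\nu W)|\le C\big((\delta D)^{1/3}+(\delta D)^{1/2}\big).$$

*Proof.* We have $\mathbb EA_j=y_jS_j$, $|\mathbb EA_j^2-S_j|\le\delta S_j$ and $\mathbb E|A_j|^3\le2\delta S_j$. This gives the first two claims, and also $|\operatorname{Var}H-\nu|\le2\delta D$.

Convolving $f$ with $\mathcal N(0,s^2)$ changes it by at most $s$ and makes its third derivative $O(s^{-2})$. Replace the summands of $H$, one at a time, by Gaussians with the same means and variances. By Taylor's formula, the total error for the smoothed function is $O(\delta D/s^2)$. Take $s=(\delta D)^{1/3}$. Changing the variance to $\nu$ then costs at most $\sqrt{2\delta D}$. ∎

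### B.2 Evolution of the messages

**Proposition B.2.** *Fix $\eta$, $t$ and a Lipschitz function $g$ on $[-1,1]$. As $K\to\infty$ and $K\delta^2\to0$,*
$$\mathbb E\,g(Z_i\widehat X_i)=\mathbb E\,g\big(Z_iT_i(x_i^t)\big)+o(1).$$

*Proof.* Let $\mathcal F_U$ be generated by all the colors, together with the labels and observations among the nodes whose colors lie outside $U$. We prove the following statement by induction on $r=0,\dots,t$.

> Let $|U|=t-r$. Condition on the colors of at most $t-r+1$ nodes, including $i$, with $c(i)\notin U$. Put $U'=U\cup\{c(i)\}$. Then, for every fixed Lipschitz $g$ and uniformly in these choices,
> $$\mathbb E\,\Big|\mathbb E\big[g(Z_iX_i^U)\mid\mathcal F_{U'}\big]-\mathbb E\,g\big(Z_iT_i(x_i^r)\big)\Big|=o(1).\tag{B.1}$$

The case $r=t$ gives the proposition. For $r=0$ the left side vanishes, since $X_i^U=B_i$ and $(Z_i,B_i)$ is independent of $\mathcal F_{U'}$.

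Let $r\ge1$. Write $N=\{j:c(j)\notin U'\}$ and $X_j=X_j^{U'}$, and put
$$H=\sum_{j\in N}A_{ij}X_j,\qquad\mu=\sum_{j\in N}S_{ij}Z_jX_j,\qquad\nu=\sum_{j\in N}S_{ij}X_j^2.$$
We first show that
$$\mathbb E|\mu-x_i^r|+\mathbb E|\nu-x_i^r|=o(1)\,(1+D_i).\tag{B.2}$$

Take $f(u)=u$ or $f(u)=u^2$. In both cases $\mathbb Ef(Z_jT_j(x_j^{r-1}))=q_j^{r-1}$. For $j\in N$, let $f_j=f(Z_jX_j)$ and $\tilde f_j=\mathbb E[f_j\mid\mathcal F_{U'\cup\{c(j)\}}]$. Then
$$\sum_{j\in N}S_{ij}f_j-x_i^r=\sum_{j\in N}S_{ij}(f_j-\tilde f_j)+\sum_{j\in N}S_{ij}(\tilde f_j-q_j^{r-1})-\sum_{j\notin N}S_{ij}q_j^{r-1}.$$
We bound the three sums in $L^1$.

- Fix a color $c\notin U'$. Given $\mathcal F_{U'\cup\{c\}}$, each $f_j$ with $c(j)=c$ depends only on $Z_j$, $B_j$ and the $A_{jk}$ with $c(k)\notin U'\cup\{c\}$. These $f_j$ are therefore conditionally independent. The first sum has norm at most
$$\mathbb E\sum_c\Big(\sum_{j:\,c(j)=c}S_{ij}^2\Big)^{1/2}\le(K\delta^2D_i)^{1/2}.$$
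- In the $j$-th term of the second sum, condition also on $c(j)$ and apply the induction hypothesis. The norm is $o(1)D_i$.
- At most $t$ nodes have fixed colors, and every other node lies outside $N$ with probability at most $t/K$. The third sum has norm at most $t\delta^2+tD_i/K$.

This proves (B.2).

Given $\mathcal F_{U'}$, $Z_i$ and $B_i$, Lemma B.1 applies to $H$ with $y_j=Z_iZ_j$ and $m_j=X_j$. The approximating Gaussian is $Z_i\mu+\sqrt\nu W$. Fix $\Lambda\ge1$.

*Case $D_i\le\Lambda$.* The map $h\mapsto g(Z_iT(B_i,h))$ is Lipschitz. The left side of (B.1) is therefore at most a constant times
$$o(1)+\mathbb E|\mu-x_i^r|+\mathbb E|\nu-x_i^r|^{1/2},$$
which is $o(1)$ by (B.2).

*Case $D_i>\Lambda$.* Since $x_i^r\ge\eta D_i$, (B.2) gives $\mu\ge\eta D_i/2$ with probability $1-o(1)$. By Chebyshev's inequality,
$$\mathbb P(Z_iH<\eta\Lambda/4)\le\frac{32}{\eta^2\Lambda}+o(1).$$
For $b>-1$ we have $1-T(b,h)\le2e^{-2h}\frac{1-b}{1+b}$. By (2.1), $Z_iB_i>-1$ almost surely and $\mathbb E\frac{1-Z_iB_i}{1+Z_iB_i}\le1$. As $Z_iX_i^U=T(Z_iB_i,Z_iH)$, we obtain
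$$\mathbb E(1-Z_iX_i^U)\le2e^{-\eta\Lambda/2}+\frac{64}{\eta^2\Lambda}+o(1).$$
Lemma A.1 gives $\mathbb E(1-Z_iT_i(x_i^r))\le e^{-\eta\Lambda/2}$. So both terms in (B.1) are within $O(1/\Lambda)+o(1)$ of $g(1)$ in $L^1$.

Since $\Lambda$ is arbitrary, (B.1) follows. ∎

## C Bounding the posterior by the mean-field solution

We give the statistician slightly more information. Draw $\rho$ uniformly from $[0,\delta]$, and *pin* each node independently with probability $\rho$. The value of $\rho$, the set of pinned nodes and their labels are revealed.

Let $\widetilde M$ be the resulting posterior mean, so that $\mathbb EM_i^2\le\mathbb E\widetilde M_i^2$. Define the local overlap
$$Q_i=\sum_jS_{ij}\widetilde M_j^2.$$
Limits in this appendix are taken as $\delta\to0$.

### C.1 Posterior covariances

The following lemma is the pinning argument of [20].

**Lemma C.1.** *In any model (2.1) with pinning, the posterior covariance matrix $C$ satisfies $\mathbb E\sum_vC_{uv}^2\le1/\delta$ for every node $u$.*

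*Proof.* Let $m$ be the posterior mean, and let $F(\rho)=\mathbb E[m_u^2\mid\rho]$, a polynomial in $\rho$. Revealing the binary variable $Z_v$ changes $m_u$ by $C_{uv}(Z_v-m_v)/C_{vv}$, with $0/0=0$. This raises the conditional mean of $m_u^2$ by $C_{uv}^2/C_{vv}\ge C_{uv}^2$. Differentiating in the pinning probability of each node gives
$$F'(\rho)\ge\sum_v\mathbb E[C_{uv}^2\mid\rho,\ v\text{ not pinned}]\ge\sum_v\mathbb E[C_{uv}^2\mid\rho].$$
The second inequality holds because $C_{uv}=0$ when $v$ is pinned. Integrate over $[0,\delta]$ and use $0\le F\le1$. ∎

### C.2 Removing one or two nodes

**Lemma C.2.** *Fix $\Lambda\ge1$. If $J$ is a set of one or two nodes with $D_l\le\Lambda$ for $l\in J$, then*
$$\mathbb E\prod_{l\in J}\big(\widetilde M_l^2-\psi_l(Q_l)\big)=o(1).$$

*Proof.* Let $\mathcal G$ be generated by $\rho$ and all the data, including pins, that involve only nodes outside $J$. Let $O$ collect the remaining entries of $A$ and $B$, and put $M^\circ=\mathbb E[Z\mid\mathcal G,O]$. With probability at least $1-2\delta$ no node of $J$ is pinned, and then $\widetilde M=M^\circ$. The product is bounded by $1$, so we may replace $\widetilde M$ by $M^\circ$ throughout, including in $Q_l$.

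Write $\langle\cdot\rangle$ for the average over independent samples $\sigma,\sigma'$ from the law of $(Z_u)_{u\notin J}$ given $\mathcal G$. Let $m$ and $C$ be the mean and covariance of this law, and put $\hat\sigma=\sigma-m$. With sums over $u,v\notin J$, define
$$w_u=\sum_{l\in J}S_{lu},\qquad(y,y')_w=\sum_uw_uy_uy_u',\qquad\Gamma=\sum_{u,v}w_uw_vC_{uv}^2,$$
and let $\|y\|_w^2=(y,y)_w$.

We have $w_u\le2\delta^2$ and $\sum_uw_u\le2\Lambda$. Lemma C.1, applied to the model without $J$, gives $\mathbb E\Gamma\le4\Lambda\delta$. Direct expansion and the Cauchy–Schwarz inequality give
$$\big\langle(\hat\sigma,\hat\sigma')_w^2\big\rangle=\Gamma,\qquad\big\langle(\hat\sigma,m)_w^2\big\rangle\le2\Lambda\sqrt\Gamma.\tag{C.1}$$

(i) *The remaining data have nearly a product law.* Let $\mathbb E_0$ refer to the reference law under which $Z_J$ is uniform and, independently, the entries of $O$ are independent with laws $R_{ij}$ and $R_l$. For $y\in[-1,1]^{[n]\setminus J}$, define the probability density
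$$F(y)=\prod_{l\in J}\Big[(1+Z_lB_l)\prod_{u\notin J}(1+Z_lA_{lu}y_u)\Big].$$
Put $G=1+Z_jZ_kA_{jk}$ if $J=\{j,k\}$, and $G=1$ if $|J|=1$. The law $P$ of $(Z_J,O)$ given $\mathcal G$ has density $G\langle F(\sigma)\rangle$. Let $P'$ be the law with density $F(m)$.

With $\beta=\prod_{l\in J}(1+\int b^2dR_l)\le4$, independence gives
$$\mathbb E_0F(y)F(y')=\beta\prod_{l,u}(1+S_{lu}y_uy_u')=\beta\exp\big((y,y')_w+O(\delta^2\Lambda)\big).\tag{C.2}$$
By (C.1), both $(\sigma,\sigma')_w$ and $(\sigma,m)_w$ differ from $(m,m)_w$ by $o(1)$ in $L^1$. All three are bounded by $2\Lambda$ in absolute value. Expanding the square and using (C.2), we get
$$\mathbb E\,\mathbb E_0\big(\langle F(\sigma)\rangle-F(m)\big)^2=o(1).$$
Also $\mathbb E_0[|G-1|\langle F(\sigma)\rangle]=\mathbb E_0|G-1|\le\delta$. Hence
$$\mathbb E\|P-P'\|_1=o(1).\tag{C.3}$$

(ii) *The local overlaps barely change.* Let $L(\sigma)$ be the average of $GF(\sigma)$ over $Z_J$. Given $\mathcal G$, the density of $O$ is $\langle L\rangle$. Outside $J$, Bayes' formula gives $M^\circ-m=\langle L(\sigma)\hat\sigma\rangle/\langle L\rangle$.

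Since $G\le2$, the product in (C.2) gives $\mathbb E_0L(\sigma)^2\le16e^{2\Lambda}$. By the Cauchy–Schwarz inequality and (C.1),
$$\begin{aligned}\mathbb E\big[\|M^\circ-m\|_w\mid\mathcal G\big]&=\mathbb E_0\|\langle L(\sigma)\hat\sigma\rangle\|_w\\&\le\big\langle\mathbb E_0[L(\sigma)L(\sigma')]\,(\hat\sigma,\hat\sigma')_w\big\rangle^{1/2}\le4e^\Lambda\Gamma^{1/4}.\end{aligned}$$
Thus the $\mathcal G$-measurable variable $Q_l'=\sum_{u\notin J}S_{lu}m_u^2$ satisfies
$$\mathbb E|Q_l-Q_l'|\le\delta^2+2\sqrt{2\Lambda}\;\mathbb E\|M^\circ-m\|_w=o(1).\tag{C.4}$$

(iii) *Computation under the product law.* Write $\mathbb E'$ for expectation under $P'$, and let $M_l'=\mathbb E'[Z_l\mid O]$. Posterior means are set to zero where they are undefined. If $p,p'$ are the densities of $O$ under $P,P'$, then
$$p'|M_l^\circ-M_l'|\le|pM_l^\circ-p'M_l'|+|p-p'|.$$
Integrating gives $\mathbb E'|M_l^\circ-M_l'|\le2\|P-P'\|_1$.

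Let $T_l'=T(B_l,\sum_{u\notin J}A_{lu}m_u)$. We claim that
$$|M_l'-T_l'|\le16\sum_{u\notin J}|A_{lu}|^3.$$
If some $|A_{lu}|>1/2$, the right side exceeds $2$. Otherwise $M_l'=T(B_l,\sum_u\operatorname{artanh}(A_{lu}m_u))$, and we use $|\operatorname{artanh}s-s|\le|s|^3$ for $|s|\le1/2$. It follows that $\mathbb E'|M_l'-T_l'|\le32\delta\Lambda$.

Now replace, in this order, $Q_l$ by $Q_l'$, $P$ by $P'$, and $M_l^\circ$ by $T_l'$. By (C.3), (C.4) and the last two bounds, the expectation in the lemma equals
$$\mathbb E\,\mathbb E'\prod_{l\in J}\big((T_l')^2-\psi_l(Q_l')\big)+o(1).$$
Under $P'$, the blocks $(Z_l,B_l,(A_{lu})_{u\notin J})$ are independent over $l$, so the inner expectation factorizes. Given $Z_l$ and $B_l$, apply Lemma B.1 with $y_u=Z_lm_u$. The approximating Gaussian is $Q_l'Z_l+\sqrt{Q_l'}\,W$. Hence $\mathbb E'(T_l')^2=\psi_l(Q_l')+o(1)$, and each factor is $o(1)$. ∎

### C.3 Bound on the posterior overlap

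**Proposition C.3.** *For fixed $\eta$, we have $\mathbb EM_i^2\le\bar q_i+o(1)$.*

*Proof.* Fix $\Lambda\ge1$. Call a node $j$ *light* if $D_j\le\Lambda$, and *heavy* otherwise. Put $V_j=\psi_j(Q_j)$ for light nodes and $V_j=1$ for heavy nodes. Define the relative excess
$$e_j=(V_j/\bar q_j-1)_+.$$

If $i$ is heavy, then $\bar x_i\ge\eta\Lambda$, and Lemma A.1 gives $e_i\le e^{-\eta\Lambda/2}/\eta$. If $D_i=0$, then $e_i=0$.

For any other node $i$, let
$$\Delta_i=\sum_{j\text{ light}}S_{ij}(\widetilde M_j^2-V_j).$$
In $\mathbb E\Delta_i^2$, the diagonal terms sum to at most $\delta^2\Lambda$. By Lemma C.2 for two nodes, the other terms sum to $o(1)\Lambda^2$. Thus $\mathbb E|\Delta_i|=o(1)$.

The weights $\pi_{ij}=S_{ij}\bar q_j/\bar x_i$ sum to one over $j$, and
$$Q_i\le\sum_jS_{ij}V_j+|\Delta_i|\le\bar x_i\Big(1+\sum_j\pi_{ij}e_j\Big)+|\Delta_i|.$$
Apply $\psi_i$ to both sides. Lemma A.1 and the inequality $(1+s)^\kappa\le1+\kappa s$ give
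$$e_i\le\kappa\sum_j\pi_{ij}e_j+|\Delta_i|/\eta.$$

Consider a node that maximizes $\mathbb Ee_i$. Whichever of the three cases it falls in, $\kappa<1$ implies
$$\max_i\mathbb Ee_i\le e^{-\eta\Lambda/2}/\eta+o(1).$$

Finally, $\mathbb E\widetilde M_i^2\le\mathbb EV_i+o(1)$. This is trivial for heavy nodes, and it is Lemma C.2 with $J=\{i\}$ for light ones. Therefore
$$\mathbb EM_i^2\le\mathbb E\widetilde M_i^2\le\bar q_i+e^{-\eta\Lambda/2}/\eta+o(1).$$
Since $\Lambda$ is arbitrary, the proposition follows. ∎

## D Derivation of the mutual information

We use the I-MMSE identity [15]. For a bounded random vector $X$ observed as $Y_u=\sqrt uX+W$, with $W$ a standard Gaussian vector,
$$\frac d{du}I(X;Y_u)=\frac12\,\mathbb E\|X-\mathbb E[X\mid Y_u]\|^2.$$
In particular, $\mathsf I'=(1-\varphi)/2$.

*Proof of Corollary 3.4.* For $u>0$, give each node an independent observation $\sqrt uZ_i+W_i$. This is an oracle with $\eta=\varphi(u)>0$ and $\psi_i(x)=\varphi(u+x)$. Let $M(u)$ be the posterior mean, and let $(q(u),x(u))$ solve (2.2). The I-MMSE identity, applied given $A$, expresses the conditional entropy as
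$$H(Z\mid A)=\frac12\sum_i\int_0^\infty\big(1-\mathbb EM_i(u)^2\big)\,du.$$
For every $u_0>0$, Theorem 3.1 gives $\mathbb EM_i(u)^2=q_i(u)+o(1)$ uniformly in $u\ge u_0$. Both $1-\mathbb EM_i(u)^2$ and $1-q_i(u)$ lie in $[0,e^{-u/2}]$. Hence
$$H(Z\mid A)=\frac12\sum_i\int_0^\infty(1-q_i(u))\,du+n\cdot o(1).\tag{D.1}$$

In logarithmic coordinates, the Jacobian of the map $\Psi$ of Appendix A is nonnegative, with row sums at most $\kappa<1$. So $q(u)$ is continuously differentiable on $(0,\infty)$, by the implicit function theorem. Define
$$\Phi(u)=\sum_i\mathsf I\big(u+x_i(u)\big)+\frac14\sum_{i,j}S_{ij}\big(1-q_i(u)\big)\big(1-q_j(u)\big).$$
Since $S$ is symmetric and $x'=Sq'$,
$$\Phi'=\frac12\sum_i(1-q_i)(1+x_i')-\frac12\sum_i(1-q_i)\,x_i'=\frac12\sum_i(1-q_i).$$
Moreover, $\Phi(u)\to n\log2$ as $u\to\infty$. By (D.1),
$$I(Z;A)=n\log2-H(Z\mid A)=\Phi(0+)+n\cdot o(1).$$

The map $\Psi$ is monotone in both $q$ and $u$. Therefore $q(u)$ decreases as $u\downarrow0$, and it dominates every solution of $q_i=\varphi((Sq)_i)$. By continuity its limit is itself a solution, and hence the largest one. This identifies $\Phi(0+)$ with the stated expression. ∎
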